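\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ba}{\mathbf{a}}

\title{The Common Random Seed Is Worth $\sqrt N$ Episodes\\ in Decentralized General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized V-learning finds a coarse correlated equilibrium (CCE) of an $N$-agent Markov game in a number of episodes that is logarithmic in $N$, provided that the agents share a random seed when they execute it. We determine what it costs to shorten or remove this seed. We ask that the final joint play, averaged over the training run and the seed, be an $\epsilon$-approximate CCE. For horizon $H$ and bounded action sets, there is a threshold at $2H\log_2(H/\epsilon)\pm O(H)$ bits of seed. Above it, a number of episodes polylogarithmic in $N$ suffices. Everywhere below it, down to no seed at all, the optimal number of episodes is $\widetilde\Theta(\sqrt N)$ when the other parameters are fixed. The lower bound holds for every decentralized algorithm, already in deterministic games with one state and two actions per agent. It shows that the seed of V-learning has optimal length to leading order. The matching algorithm lets each agent start stabilized online mirror descent at a privately chosen random time.
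\end{abstract}

\section{Introduction}\label{sec:intro}
A main attraction of decentralized multi-agent reinforcement learning is that it can handle very large systems. \citet{mao2021} gave this a rigorous basis in general-sum Markov games. In their algorithm, an agent sees only the states and its own actions and rewards. After $\widetilde O(H^6SA/\epsilon^2)$ episodes the agents hold an $\epsilon$-approximate coarse correlated equilibrium (CCE). Here $S$ counts the states, $A$ counts the actions of one agent, and $H$ is the horizon. The number of agents $N$ enters only through a union bound.

One centralized resource remains. To execute the equilibrium, the agents use a common random seed to agree, at each of the $H$ steps, on a past episode to replay. This takes about $2H\log_2(1/\epsilon)$ shared bits. Can the same scalability be had with fewer bits, or with none? If not, how many more episodes are needed?

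The second question needs a careful formulation. Once the training run is fixed, agents without a seed play a product policy. A product CCE is a Nash equilibrium, and finding one takes exponentially many queries in $N$ \citep{rubinstein2016}. But the training run is itself random, and it leaves the agents with correlated memories. It can therefore serve as the correlation device. We accordingly evaluate the law of the final play, averaged over both the training run and the seed. This \emph{ex-ante} requirement is weaker than the usual high-probability one, so lower bounds for it apply to both.

\textbf{Contributions.} 1) We prove that every decentralized algorithm whose seed has at most $2H\log_2(H/(9\epsilon))$ bits of entropy needs $\widetilde\Omega(\sqrt N)$ episodes, up to a factor polynomial in $H$ and $1/\epsilon$. Thus the seed of \citet{mao2021} cannot be shortened by any constant fraction without losing their scalability in $N$. 2) We prove that the exponent $1/2$ is exact. With no seed and no communication, $\widetilde O(\sqrt N)\cdot\mathrm{poly}(H,S,A,1/\epsilon)$ episodes suffice in every Markov game. In normal-form games, the law of the last iterate is an $\epsilon$-approximate CCE after $O(\sqrt N A\epsilon^{-2}\log(A/\epsilon))$ rounds. 3) We locate the threshold in the seed length up to $O(H)$ bits for bounded $A$: a seed of $H\log_2(H^2\ln A/\epsilon^2)+O(H)$ bits restores a polylogarithmic dependence on $N$, whatever the number of states.

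\textbf{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:analysis} analyzes them and states the lower bound, which is proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
V-learning and its replayed output policy originate in the work of \citet{bai2020} on zero-sum games. The general-sum guarantee was obtained by \citet{mao2021}, and with $H^5$ in place of $H^6$ by \citet{jin2021}, \citet{song2022} and \citet{mao2022}. All of these use a common seed at execution. The algorithm of \citet{daskalakis2023} also uses shared randomness during training.

The closest lower bounds are those of \citet{foster2023}, who study CCE that are mixtures of few product policies. They prove computational hardness, and they show that with $m+1$ players, finding a mixture of fewer than $e^{cm}$ product policies at accuracy of order $1/m$ takes $2^{\Omega(m)}$ queries. \citet{yorulmaz2026} prove hardness for discounted games, and give independent learners whose empirical play approaches the CCE set at rate $T^{-3/(3H+1)}$ under full feedback, with constants polynomial in $N$. These lower bounds cover centralized algorithms, which ours does not. However, they concern the mixture produced by one realized run, and they do not determine the optimal seed length. Our Theorem~\ref{thm:upper} shows that their exponential barrier is absent when the run itself may supply the correlation. Our deviating agent predicts its opponents from the earlier steps of an episode. This idea is central in \citet{foster2023}, and its entropy form goes back to repeated games with bounded randomness \citep{neyman2000}.

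That a history of play can correlate the players is classical \citep{lehrer1991,hart2000}. Guarantees for uncoupled dynamics in general-sum games usually concern time averages \citep{hart2000,cesa2006}, and some dynamics assume a common random signal \citep{borowski2015}. Last-iterate rates under bandit feedback have been studied in zero-sum games \citep{fiegel2026}. Our lower bound makes a population of randomized agents behave deterministically and then adapts the game to it. In this it resembles the adversary arguments against deterministic query algorithms in \citet{hart2018}. We credit the remaining tools where they are used.

\section{Preliminaries}\label{sec:prelim}
An episodic Markov game has $N$ agents, $H$ steps, $S$ states and a fixed initial state. Every agent has $A\ge2$ actions; smaller action sets can be padded with duplicates. If the joint action $a$ is taken in state $s$ at step $h$, agent $i$ receives the deterministic reward $r_h^i(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$. An agent observes the states, its own actions and its own rewards. A normal-form game is the case $H=S=1$. We write $\Ent$ for Shannon entropy in bits and $\TV$ for the total variation distance between laws. Tildes in asymptotic notation hide factors polylogarithmic in $N,H,S,A$ and $1/\epsilon$.

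\begin{definition}[Decentralized learner]
A $(K,b)$-learner consists of one program for each agent, with independent private randomness. The programs may depend on the agent's index and on $N,H,S,A,\epsilon$, but not on the game. The agents first play $K\ge 1$ \emph{training} episodes. Then all of them are shown a \emph{seed} $Z$, a discrete random variable with a fixed law and $\Ent(Z)\le b$, independent of everything so far. Finally they play one \emph{test} episode, which we number $K+1$.
\end{definition}

\begin{definition}[Ex-ante gap]
Let $V^i$ be the expected total reward of agent $i$ in the test episode. Let $V^i(\pi)$ be the same quantity when agent $i$ alone switches, for the test episode, to a policy $\pi$ that maps its observations within that episode to actions. Both expectations include the training run and the seed. The gap of the learner in the game is
\[
\Gap=\max\Big\{0,\ \max_i\sup_\pi\big(V^i(\pi)-V^i\big)\Big\}.
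\]
\end{definition}

Thus $\Gap\le\epsilon$ says that the correlated policy ``train, draw the seed, then play'' is an $\epsilon$-approximate CCE. As in any CCE, the deviation may be tailored to the game and the algorithm, but it does not see the outcome of the correlation device. If a learner outputs an $\epsilon$-approximate CCE with probability $1-p$ over training, then $\Gap\le\epsilon+pH$. More generally, the gap of a mixture is at most the average of the gaps.

Our algorithms for Markov games are built from routines for normal-form games of the following kind.

\begin{definition}[Stage learner]\label{def:stage}
A $(K_0,b_0,\gamma,\delta)$-stage learner is a decentralized algorithm that plays $K_0$ rounds without shared randomness, together with a fixed set $I\subseteq[K_0]$ of $2^{b_0}$ rounds, such that:
\begin{enumerate}
\item in each round the agents sample their actions independently given the past, and every action has probability at least $\gamma$;
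\item in every normal-form game, the law of the joint action in a uniformly random round of $I$ is a $\delta$-approximate CCE.
\end{enumerate}
\end{definition}

\section{The Staggered OMD Algorithm}\label{sec:alg}
No-regret play may cycle forever, and only a uniformly random round of it is guaranteed to be an approximate CCE. The seed serves to pick that round. Algorithm~\ref{alg:stag} instead fixes the round and randomizes when learning begins. Each agent privately draws a starting time from a smooth distribution on $[T]$. Delaying all $N$ starting times by one round delays the whole process by one round, yet it changes their joint law by only $O(\sqrt N/T)$. The law of play is therefore almost stationary by round $T$, and we will see that this is enough.

\begin{algorithm}[t]
\textbf{Parameters:} $\eta=\delta/(2A)$, $\lambda=\delta^2/(16A)$, $T=\lceil 4\pi A\sqrt N\,\delta^{-2}\ln(A/\lambda)\rceil$\;
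Privately draw $U^i\in[T]$ with $\pp(U^i=u)=\frac{2}{T+1}\sin^2\frac{\pi u}{T+1}$, and set $x\gets\mathbf 1/A$\;
\For{round $t\gets1$ \KwTo $T$}{
Play $a_t^i\sim x$ and observe the reward $r$\;
\If{$t\ge U^i$}{
$\hat l(a)\gets(1-r)\mathbf 1\{a=a_t^i\}/x(a)$ for every action $a$\;
Let $x'$ be the distribution proportional to $x(a)e^{-\eta\hat l(a)}$\;
$x\gets(1-\lambda)x'+\lambda\mathbf 1/A$\;
}}
\caption{Staggered OMD for agent $i$, with $I=\{T\}$}\label{alg:stag}
\end{algorithm}

The update is stabilized online mirror descent (OMD) \citep{fang2020,mao2021} with constant parameters, which is the fixed-share rule of \citet{herbster1998}; see also \citet{auer2002}. Shifting all variables at a small statistical cost is an idea familiar from proofs of the theorem of \citet{mermin1966}. The sine-squared window is the one used for optimal clocks by \citet{buzek1999}.

When a seed is available we use a standard routine, which we call \emph{Batched OMD}. Let $b_0=\lceil\log_2(24\delta^{-2}\ln A)\rceil$. There are $M=2^{b_0}$ batches of $A$ rounds, and $I$ contains the first round of each batch. In batch $j$ an agent plays $x_j=(1-\delta/2)p_j+\delta\mathbf 1/(2A)$, where $p_1$ is uniform. It averages the $A$ estimates of Line 6 into $\hat l_j$, and sets $p_{j+1}(a)\propto p_j(a)e^{-\delta\hat l_j(a)/6}$.

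To pass to Markov games, we use the fact that states are public. If the states are unpredictable, or can be made so, the agents extract shared bits from them and run V-learning. Otherwise the game is in effect a fixed sequence of $H$ normal-form games. The two cases are told apart by repeating the following experiment, in which a \emph{trajectory} means the state sequence $(s_1,\dots,s_H)$ of an episode.

A \emph{trial} uses fresh private randomness and lasts $K_0+\ell$ episodes, where $\ell=\lceil\log_2(4N)\rceil$.
\begin{enumerate}
\item For $K_0$ episodes, the agents run $H$ independent copies of a stage learner. Copy $h$ chooses the actions at step $h$ and receives the rewards of step $h$, ignoring the states.
\item Let $k^\star$ be the first of these episodes whose trajectory differs from that of episode 1, or $k^\star=1$ if there is none. Each agent draws $\zeta^i$ uniformly from $(0,1]$. To \emph{probe} $p\in[0,1]$, agent $i$ repeats its $H$ actions from episode $k^\star$ if $\zeta^i\le p$, and from episode 1 otherwise. Starting from the interval $[0,1]$, the agents make $\ell$ bisection steps. Each step probes the midpoint, which becomes the left endpoint if the trajectory equals that of episode 1, and the right endpoint otherwise.
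\end{enumerate}
The \emph{record} $W$ of a trial is the list of its trajectories, which every agent knows. Algorithm~\ref{alg:markov} is the complete procedure. Its Line 3 is the extractor of \citet{vonneumann1951}.

\begin{algorithm}[t]
\textbf{Parameters:} $K_V$ from Lemma~\ref{lem:vlearning} for accuracy $H\delta$ and failure probability $\delta$; $B=(H+1)\lceil\log_2((H+1)K_V/\delta)\rceil$; $\rho=\gamma\delta/(6H)$; $J=\lceil(2B+8\ln(1/\delta))/\rho\rceil$\;
Run $J$ pairs of trials\;
From each pair with records $W\ne W'$, extract the bit that tells which record is lexicographically smaller\;
\eIf{at least $B$ bits were extracted}{
Run V-learning for $K_V$ episodes. In the test episode, execute its output, using $B/(H+1)$ extracted bits to draw each index\;
}{
Run one more trial. Read the seed as $H$ independent uniform elements $t_1,\dots,t_H$ of $I$. At step $h$ of the test episode, repeat the action taken at step $h$ of episode $t_h$ of this trial\;
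}
\caption{From a $(K_0,b_0,\gamma,\delta)$-stage learner to Markov games}\label{alg:markov}
\end{algorithm}

\section{Theoretical Analyses}\label{sec:analysis}
We first analyze the two stage learners, then Algorithm~\ref{alg:markov}, and finally state the lower bound. Throughout, $\delta\in(0,1]$. We use the following known guarantee as a black box. The earlier bound of \citet{mao2021} would change only a power of $H$.

\begin{lemma}[\citealp{jin2021}, Theorem 6]\label{lem:vlearning}
For any $\epsilon,p>0$, V-learning uses $K_V=\widetilde O(H^5SA\epsilon^{-2}\log(2/p))$ episodes without shared randomness and, with probability at least $1-p$, outputs an $\epsilon$-approximate CCE. The only shared randomness needed to execute the output is a sequence of $H+1$ episode indices. Each is drawn from a distribution on at most $K_V$ values that is determined by the previous index and the observed states.
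\end{lemma}

We also use the basic inequality for exponential weights. If $\hat l\ge0$ and $x'(a)\propto x(a)e^{-\eta\hat l(a)}$, then for every action $a^\star$,
\begin{equation}\label{eq:hedge}
\ln\frac{x(a^\star)}{x'(a^\star)}\le\eta\big(\hat l(a^\star)-\langle x,\hat l\rangle\big)+\frac{\eta^2}{2}\sum_a x(a)\hat l(a)^2 .
\end{equation}
It follows from $e^{-v}\le1-v+v^2/2$ for $v\ge0$ and $\ln(1+v)\le v$.

\begin{lemma}\label{lem:stag}
Staggered OMD is a $(T,0,\lambda/A,\delta)$-stage learner.
\end{lemma}
\begin{proof}
The first property in Definition~\ref{def:stage} follows from Line 8. For the second, fix a normal-form game. Let $x_t$ be the profile of mixed strategies after $t-1$ rounds, and let $U=(U^1,\dots,U^N)$.

The process can be run from any vector of starting times. If it is run from $U+\mathbf 1$, nobody updates in round 1, and from round 2 on it is a copy of the process run from $U$. So $x_{T+1}$ under $U+\mathbf 1$ has the law of $x_T$ under $U$, and hence $\TV(x_T,x_{T+1})\le\TV(U,U+\mathbf 1)$.

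Put $\omega=\pi/(T+1)$ and $\psi(u)=\sqrt{2/(T+1)}\sin(\omega u)$ for $0\le u\le T+1$. Then $\sum_u\psi(u)^2=1$ and $\psi(u-1)+\psi(u+1)=2\psi(u)\cos\omega$ for $u\in[T]$. Multiplying by $\psi(u)$ and summing gives $\sum_u\psi(u)\psi(u+1)=\cos\omega$. The Hellinger affinity between the laws of $U$ and $U+\mathbf 1$ is thus $\cos^N\omega$, and
\begin{equation}\label{eq:shift}
\TV(x_T,x_{T+1})\le\sqrt{1-\cos^{2N}\omega}\le\sqrt N\sin\omega\le\pi\sqrt N/T .
\end{equation}

Fix an agent $i$ and an action $a^\star$, and let $g=\ee[r^i(a^\star,a_T^{-i})-r^i(a_T)]$. The potential $\Phi(x)=-\ln x^i(a^\star)$ takes values in $[0,\ln(A/\lambda)]$. Agent $i$ updates in round $T$, since $U^i\le T$. Its estimate in that round satisfies $\ee[\hat l(a^\star)-\langle x_T^i,\hat l\rangle]=-g$ and $\ee\sum_ax_T^i(a)\hat l(a)^2\le A$. Line 8 raises the potential by at most $-\ln(1-\lambda)\le2\lambda$. By \eqref{eq:shift} and \eqref{eq:hedge},
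\[
-\frac{\pi\sqrt N}{T}\ln\frac A\lambda\le\ee\Phi(x_{T+1})-\ee\Phi(x_T)\le2\lambda-\eta g+\frac{\eta^2A}{2}.
\]
Therefore
\[
g\le\frac{2\lambda}{\eta}+\frac{\eta A}{2}+\frac{\pi\sqrt N\ln(A/\lambda)}{\eta T}\le\frac\delta4+\frac\delta4+\frac\delta2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:batch}
Batched OMD is an $(AM,b_0,\delta/(2A),\delta)$-stage learner.
\end{lemma}
\begin{proof}
Given the past, the rounds of batch $j$ are i.i.d. So $\hat l_j$ is unbiased for the agent's expected loss vector in that batch, and $\hat l_j(a)$ has second moment at most $1+1/(Ax_j(a))$. Since $p_j\le2x_j$, we get $\ee\sum_ap_j(a)\hat l_j(a)^2\le3$. Sum \eqref{eq:hedge} over the batches with $\eta=\delta/6$, and add $\delta/2$ for playing $x_j$ in place of $p_j$. The average expected gain from any fixed action is at most $\frac{\ln A}{\eta M}+\frac{3\eta}2+\frac\delta2\le\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
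Let $0<\epsilon\le H$ and $\delta=\epsilon/(5H)$. Algorithm~\ref{alg:markov} has $\Gap\le\epsilon$ in every Markov game.
\begin{enumerate}
\item[(a)] With Staggered OMD, it uses no seed and $\widetilde O\big(\sqrt N H^7A^3/\epsilon^5+H^5SA/\epsilon^2\big)$ episodes.
\item[(b)] With Batched OMD, it uses a seed of $H\lceil\log_2(600H^2\epsilon^{-2}\ln A)\rceil$ fair bits and $\widetilde O\big(H^6A^2/\epsilon^4+H^5SA/\epsilon^2\big)$ episodes.
\end{enumerate}
\end{theorem}
\begin{proof}
The seed has $Hb_0$ bits. The number of episodes is at most $(2J+1)(K_0+\ell)+K_V$, where $J=\widetilde O(H^2/(\gamma\delta))$. Lemmas~\ref{lem:stag} and~\ref{lem:batch} give the stated counts. It remains to show that $\Gap\le5H\delta$.

The records are i.i.d. Given which pairs are unequal, the extracted bits are therefore independent and fair, and they are independent of the later V-learning run. Drawing the indices by inverting their distribution functions on these bits changes the law of the test episode, with or without a deviation, by at most $\delta$ in total variation. Conditionally on the first branch being taken, the gap is hence at most $H\delta+H\delta+2H\delta=4H\delta$.

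Suppose that no record has probability above $1-\rho$. Then each pair is unequal with probability at least $\rho$. By the Chernoff bound, the second branch is taken with probability at most $\delta$, and $\Gap\le5H\delta$.

Now suppose that $\pp(W=W^\star)>1-\rho$ for some record $W^\star$. The last trial is independent of the choice of branch, so it suffices to show that the policy it produces has gap at most $2H\delta$. Let $\tau=(\tau_1,\dots,\tau_H)$ be the first trajectory in $W^\star$. For a sequence $\ba$ of $H$ joint actions, let $\phi(\ba)$ be the probability that playing $\ba$ produces $\tau$. The action sequence $\ba^e$ of episode $e$ of a trial does not depend on the transitions of that episode. So that episode has trajectory $\tau$ with probability $\ee\phi(\ba^e)$.

We claim that the first $K_0$ trajectories in $W^\star$ all equal $\tau$. If not, fix $k^\star$ to the value it has in $W^\star$, and let $\ba(p)$ be the action sequence of probe $p$ for this $k^\star$. On $\{W=W^\star\}$, the bisection ends in a fixed interval $[p_0,p_1]$ of length $2^{-\ell}$. On the same event, $\ba(p_0)$ is played in a fixed episode whose trajectory is $\tau$, and $\ba(p_1)$ in a fixed episode whose trajectory is not $\tau$. Hence
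\[
\ee\phi(\ba(p_0))>1-2\rho\qquad\text{and}\qquad\ee\phi(\ba(p_1))<2\rho .
\]
These differ by more than $1/3$, because $\rho\le1/6$. But $\ba(p_0)\ne\ba(p_1)$ only if some $\zeta^i$ lies in $(p_0,p_1]$, which has probability at most $N2^{-\ell}\le1/4$. This proves the claim.

Consider an ideal trial with the same private randomness, in which copy $h$ always receives the rewards $r_h(\tau_h,\cdot)$. By the claim, its first $K_0$ episodes have the same actions as the real trial on $\{W=W^\star\}$. The two resulting policies thus have gaps within $2H\rho$ of each other. In the ideal policy the joint actions at different steps are independent, and the law $\mu_h$ at step $h$ is a $\delta$-approximate CCE of the normal-form game $r_h(\tau_h,\cdot)$.

For $h<H$, let $e_h(a)=1-P_h(\tau_{h+1}\mid\tau_h,a)$. For each real episode $t\le K_0$ we have $\ee e_h(a_h^t)\le1-\ee\phi(\ba^t)\le\rho$, so $\ee_{\mu_h}e_h\le2\rho$. By the first property in Definition~\ref{def:stage}, $\ee_{a\sim\mu_h}e_h(a',a^{-i})\le2\rho/\gamma$ for every agent $i$ and action $a'$. Under any deviation from the ideal policy, the other agents' actions at step $h$ are independent of the history and of the deviator's action. The state therefore leaves $\tau$ with probability at most $2H\rho/\gamma$, and
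\[
V^i(\pi)\le\sum_h\max_{a'}\ee_{\mu_h}r^i_h(\tau_h,a',a^{-i})+\frac{2H^2\rho}{\gamma},
\qquad
V^i\ge\sum_h\ee_{\mu_h}r^i_h(\tau_h,a)-2H^2\rho .
\]
The real policy has gap at most $H\delta+6H^2\rho/\gamma=2H\delta$.
\end{proof}

We now turn to our main result. It shows that neither the $\sqrt N$ in part (a) nor the seed length in part (b) can be substantially reduced.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1]$, let $b\le2H\log_2(1/\alpha)$, and suppose that
\[
N\ge C\,K^2H^3\alpha^{-5}\ln^3(2KH/\alpha).
\]
Then every $(K,b)$-learner has $\Gap\ge\alpha H/8$ in some $N$-agent game with horizon $H$, one state, two actions per agent and deterministic rewards.
\end{theorem}

Taking $\alpha=9\epsilon/H$ and combining the two theorems gives the threshold.

\begin{corollary}[Value of the seed]\label{cor:main}
Fix $H$, $S$, $A\ge2$ and $0<\epsilon\le H/9$. Let $K^\star(N,b)$ be the least $K$ for which some $(K,b)$-learner has $\Gap\le\epsilon$ in all games with these parameters. As $N\to\infty$,
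\[
K^\star(N,b)=
\begin{cases}
\widetilde\Theta(\sqrt N)&\text{if }\ 0\le b\le2H\log_2(H/\epsilon)-2H\log_29,\\[2pt]
(\log N)^{O(1)}&\text{if }\ b\ge2H\log_2(H/\epsilon)+H(11+\log_2\ln A).
\end{cases}
\]
\end{corollary}

For $A=2$, the two regimes are fewer than 17 bits per step apart.

\begin{remark}
In a game with one state, the seed of \citet{mao2021} can be taken to be the list of the $H$ replayed episodes. With $K=\widetilde O(H^6A/\epsilon^2)$, it has at most $H\log_2K=(2+o(1))H\log_2(1/\epsilon)$ bits, as $\epsilon\to0$ with $H,A$ fixed and $N$ polynomial in $1/\epsilon$. By Theorem~\ref{thm:lower}, no decentralized algorithm with this sample complexity can lower the constant 2, already for $N=\lceil\epsilon^{-10}\rceil$.
\end{remark}

\section{Games with Predictable Feedback}\label{sec:lower}
This section proves Theorem~\ref{thm:lower}. Fix a $(K,b)$-learner, name the two actions $\pm1$, and set $\delta=\alpha/80$.

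We build the game one group of agents at a time. A group affects later agents only through a coarse reading of its average action. That reading is predictable, so the group passes on none of its private randomness. We keep adding groups while the remaining agents can be made to act differently in two episodes with the same reading. When this is no longer possible, the remaining agents make no use of what they learn about any particular reading. The exponent $1/2$ comes from amortization: a group that creates $s$ new distinctions between episodes needs about $sK$ agents, and at most $K$ distinctions can be made at each step.

\begin{definition}[Scaffold]
A scaffold consists of:
\begin{enumerate}
\item a set of \emph{used} agents, with reward functions that depend only on the actions of used agents;
\item for each step $h$, a \emph{signal} $y_h\in\{0,\dots,K\}$ that is a function of the used agents' actions at that step;
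\item \emph{predictions} $c_h^k\in[K]$ for $y_h$ in training episode $k$, and $c_h(z)$ for $y_h$ in the test episode when $Z=z$.
\end{enumerate}
Training episodes with the same prediction at step $h$ form a \emph{class} at step $h$. We require that $c_h^k$ be the first episode of the class containing $k$, and that $c_h(z)\in\{0,c_h^1,\dots,c_h^K\}$. The \emph{error} of the scaffold is the probability that some signal, in some episode, differs from its prediction.
\end{definition}

The error is well defined, because the other agents, which we call \emph{free}, cannot affect the used ones. A \emph{table} is an array $f$ of signs $f_h(c)\in\{\pm1\}$, for $h\in[H]$ and $0\le c\le K$. To \emph{attach} a free agent $i$ with table $f$ is to give it the rewards
\begin{equation}\label{eq:reward}
r_h^i=\frac13\Big(1+a_h^i\,f_h(y_h)+\frac{y_h}{K+1}\Big)\in[0,1].
\end{equation}
The fractional part of $3r_h^i$ reveals $y_h$ to the agent after it has acted.

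Let $\tilde a_h^{i,k}$, for $k\le K+1$, be the actions that the program of a free agent $i$ takes when it is fed the rewards \eqref{eq:reward} with each signal replaced by its prediction. These \emph{simulated} actions are independent across agents given $Z$. If agent $i$ is attached with $f$ and all predictions come true, they are its real actions. Let $m_h^k(f)$ be the average over the free agents of $\ee\tilde a_h^{i,k}$, for $k\le K$. Let $m_h(f,z)$ be the same average of $\ee[\tilde a_h^{i,K+1}\mid Z=z]$. Finally, define
\[
D_h(f,z)=\min\big\{|m_h(f,z)-m_h^k(f)|:\ c_h^k=c_h(z)\big\}\quad\text{if }c_h(z)\ne0,
\]
and $D_h(f,z)=0$ if $c_h(z)=0$. A scaffold is \emph{saturated} if it has a free agent and, for every table $f$ and step $h$,
\begin{align}
&|m_h^k(f)-m_h^{k'}(f)|\le\delta\quad\text{whenever }c_h^k=c_h^{k'},\label{eq:sat1}\\
&\pp\big(D_h(f,Z)>\delta\big)\le\delta.\label{eq:sat2}
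\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:saturate} below, there is a saturated scaffold with error at most $3\delta$. Draw a table $f$ of independent uniform signs, and attach every free agent with $f$. This defines a game for each $f$. We bound the average of their gaps from below. Write $C_h=c_h(Z)$, and note that $(C_1,\dots,C_H)$ is independent of $f$.

\emph{The value of following the learner.} Suppose that $c_h(z)=c\ne0$. The prediction $c$ first occurs at step $h$ in episode $c$, and the agents act before they are rewarded. So $m_h^c(f)$ does not depend on $f_h(c)$, and $\ee_f[m_h^c(f)f_h(c)]=0$. By \eqref{eq:sat1}, $|m_h(f,z)-m_h^c(f)|\le2\delta$ unless $D_h(f,z)>\delta$, and this difference never exceeds 2. If instead $c_h(z)=0$, then $m_h(f,z)$ does not depend on $f_h(0)$, because no training prediction is 0. With \eqref{eq:sat2}, we obtain
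\begin{equation}\label{eq:follow}
\ee_{f,Z}\big[m_h(f,Z)f_h(C_h)\big]\le4\delta .
\end{equation}

\emph{The value of deviating.} For fixed $f$, let $d_h(C_{<h})$ be the sign of $\ee_Z[f_h(C_h)\mid C_{<h}]$. Take $d_h=1$ at ties and at histories of probability zero. For any distribution $p$, the sum $X=\sum_cp(c)f_h(c)$ has $\ee X^2=\|p\|_2^2$ and $\ee X^4\le3\|p\|_2^4$. H\"older's inequality gives $\ee|X|\ge\|p\|_2/\sqrt3$, and Jensen's inequality gives $\|p\|_2^2\ge2^{-\Ent(p)}$. Apply this to the conditional laws of $C_h$, and use the convexity of $v\mapsto2^{-v/2}$ twice:
\begin{equation}\label{eq:deviate}
\sum_h\ee_{f,Z}\big[d_h(C_{<h})f_h(C_h)\big]
\ge\frac1{\sqrt3}\sum_h2^{-\Ent(C_h\mid C_{<h})/2}
\ge\frac H{\sqrt3}\,2^{-\Ent(C_1,\dots,C_H)/(2H)}
\ge\frac{\alpha H}{\sqrt3}.
\end{equation}
The last step holds because $(C_1,\dots,C_H)$ is a function of $Z$.

\emph{Comparison.} In the test episode, a free agent $i$ can read the past signals from its rewards and play $d_h(y_{<h})$. This deviation does not affect the signals. Its gain is therefore the expectation of
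\[
\frac13\sum_h\big(d_h(y_{<h})-a_h^i\big)f_h(y_h),
\]
a random variable of absolute value at most $2H/3$. Replacing $y_h$ by $C_h$ and $a_h^i$ by $\tilde a_h^{i,K+1}$ changes this variable with probability at most $3\delta$, and so changes its expectation by at most $4H\delta$. Averaging over the free agents and over $f$, we conclude from \eqref{eq:follow} and \eqref{eq:deviate} that
\[
\ee_f[\Gap]\ge\frac H3\Big(\frac\alpha{\sqrt3}-16\delta\Big)=\frac{\alpha H}3\Big(\frac1{\sqrt3}-\frac15\Big)>\frac{\alpha H}8 .\qedhere
\]
\end{proof}

It remains to construct a saturated scaffold. Set
\[
L=HK+\frac H\delta,\qquad\xi=\frac\delta L,\qquad R=\Big\lceil\frac H\delta\ln\frac1\xi\Big\rceil,\qquad\Lambda=64R^2\ln\frac{2(K+1)}{\xi}.
\]
The next lemma adds one group. The radius in its proof is chosen by region growing, as in \citet{leighton1999}.

\begin{lemma}[Refinement]\label{lem:refine}
Fix a scaffold, a table $f$, a step $h$ and a scale $g\in(0,1]$, and suppose that at least $\Lambda/g^2$ agents are free. Abbreviate $m^k=m_h^k(f)$ and $D(z)=D_h(f,z)$. By using at most $\Lambda/g^2$ more agents, we can form a scaffold with the same signals and predictions at all steps other than $h$, such that:
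\begin{enumerate}
\item no classes are merged, and each class at step $h$, when sorted by $m^k$, is split at every gap of length at least $g$ between consecutive values;
\item $\pp(c_h(Z)=0)$ increases by some $\Delta\ge\pp(D(Z)>g)$;
\item the error increases by at most $2\xi+\delta\Delta/H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=g/(4R)$ and $n=\lceil2w^{-2}\ln(2(K+1)/\xi)\rceil\le\Lambda/g^2$. Write $m(z)=m_h(f,z)$.

\emph{The group.} Let $G$ be a uniformly random set of $n$ free agents. Fix an episode $k$ and a value of $Z$, and let $\varphi_i=\ee\exp(\theta\tilde a_h^{i,k})$ for a real $\theta$. By Maclaurin's inequality, $\ee_G\prod_{i\in G}\varphi_i$ is at most the $n$-th power of the average of $\varphi_i$ over all free agents. So Hoeffding's bound applies as it would to $n$ i.i.d.\ signs. The average simulated action of $G$ at step $h$ is thus within $w$ of $m^k$, or of $m(Z)$ in the test episode, except with probability $2e^{-nw^2/2}\le\xi/(K+1)$. Fix a set $G$ for which all $K+1$ of these approximations hold together with probability at least $1-\xi$. Attach its members with table $f$ to the old signals, and declare them used.

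\emph{The radius.} Let $q(t)=\pp(D(Z)>t)$. Some $t\in\{0,2w,\dots,2(R-1)w\}$ satisfies
\begin{equation}\label{eq:shell}
q(t)-q(t+2w)\le\frac\delta H\,q(t)+\xi .
\end{equation}
Otherwise $q(t+2w)<(1-\delta/H)q(t)-\xi$ for all these $t$, which gives $q(2Rw)<e^{-R\delta/H}-\xi\le0$. Fix such a $t$, and note that $t+w<g/2$.

\emph{The new signal.} For $0\le c\le K$, let $\Omega_c$ be the union of the intervals $[m^k-t-w,\,m^k+t+w]$ over all $k$ with $c_h^k=c$. In particular, $\Omega_0$ is empty. Define $F(c,v)=0$ if $v\notin\Omega_c$. Otherwise, let $F(c,v)$ be the smallest $k$ with $c_h^k=c$ such that $m^k$ and $v$ lie in the same connected component of $\Omega_c$. The new signal is $F(y_h,\bar a)$, where $y_h$ is the old signal and $\bar a$ is the average action of $G$. The new prediction for training episode $k$ is $F(c_h^k,m^k)$. The new prediction for seed $z$ is $F(c_h(z),m(z))$ if $D(z)\le t$, and 0 otherwise.

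These predictions meet the requirements of a scaffold. The intervals have length less than $g$, which gives property 1. Property 2 holds with $\Delta=q(t)\ge q(g)$.

For property 3, suppose that the old predictions come true and that the $K+1$ approximations hold. Then $G$ takes its simulated actions. In training episode $k$, the value $\bar a$ lies in the interval around $m^k$, so the new prediction is correct. In the test episode it is correct in each of three cases.
\begin{itemize}
\item If $c_h(Z)=0$, then the signal and the prediction are both 0.
\item If $c_h(Z)\ne0$ and $D(Z)\le t$, then $\bar a$ and $m(Z)$ both lie in the interval around the nearest $m^k$ of that class.
\item If $D(Z)>t+2w$, then $\bar a\notin\Omega_{c_h(Z)}$, so the signal and the prediction are both 0.
\end{itemize}
By \eqref{eq:shell}, the remaining case has probability at most $\delta\Delta/H+\xi$.
\end{proof}

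\begin{lemma}[Saturation]\label{lem:saturate}
Under the assumption on $N$ in Theorem~\ref{thm:lower}, there is a saturated scaffold with error at most $3\delta$.
\end{lemma}
\begin{proof}
Start with no used agents and with all signals and predictions equal to 1. This scaffold has error 0. While \eqref{eq:sat1} or \eqref{eq:sat2} fails for some $(f,h)$, apply Lemma~\ref{lem:refine} to that pair, at a scale chosen as follows.

Suppose that \eqref{eq:sat1} fails. Sort the values $m_h^k(f)$ in an offending class, and let $g_1\ge g_2\ge\cdots$ be the gaps between consecutive values, in decreasing order. There are fewer than $K$ gaps, and their sum exceeds $\delta$. Since $\sum_{s\le K}s^{-1/2}\le2\sqrt K$, some $s$ satisfies
\[
g_s\ge g:=\frac{\delta}{2\sqrt{sK}} .
\]
Refining at scale $g$ creates at least $s$ new classes and uses at most $4\Lambda sK/\delta^2$ agents. There are never more than $HK$ classes over all steps. The values of $s$ in all such refinements therefore sum to at most $HK$, and these refinements use at most $4\Lambda HK^2/\delta^2$ agents in total.

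Suppose that \eqref{eq:sat2} fails. Refining at scale $\delta$ uses at most $\Lambda/\delta^2$ agents and raises $\sum_h\pp(c_h(Z)=0)$ by more than $\delta$. This sum never decreases and is at most $H$, so there are at most $H/\delta$ such refinements.

Since $\Lambda=O(H^2\alpha^{-2}\ln^3(2KH/\alpha))$, the total number of agents requested is at most
\[
\frac{4\Lambda HK^2}{\delta^2}+\frac{\Lambda H}{\delta^3}=O\big(K^2H^3\alpha^{-5}\ln^3(2KH/\alpha)\big).
\]
This is less than $N$ when $C$ is large enough. So every refinement can be carried out, and some agent stays free. The process stops at a saturated scaffold after at most $L$ refinements. The increments $\Delta$ sum to at most $H$, so the final error is at most $2L\xi+\delta=3\delta$.
\end{proof}

\begin{remark}
Without a seed, the logarithmic loss is smaller. At the cost of one more episode, we may assume that the test episode repeats the actions of the last training episode. Then $c_h(z)=c_h^K$ and $D_h\equiv0$ throughout, so Lemma~\ref{lem:refine} holds with $R=1$. With $\alpha=1$, the condition $N\ge CK^2H\ln(2KH)$ already forces $\Gap\ge H/8$. For normal-form games with two actions and any fixed $\epsilon<1/8$, the optimal number of rounds thus lies between $\Omega(\sqrt{N/\log N})$ and $O(\sqrt N)$.
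\end{remark}

\begin{remark}
In the hard games, an agent's reward depends only on its own action and on earlier groups. Taking best responses group by group gives a pure Markov Nash equilibrium. No randomness is needed to play an equilibrium of these games. The seed is needed only to learn one quickly.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
The scalability of decentralized V-learning in the number of agents depends on essentially all of its common random seed. For bounded action sets, $2H\log_2(H/\epsilon)+O(H)$ shared bits allow a polylogarithmic dependence on $N$. With $O(H)$ fewer bits, the dependence is $\widetilde\Theta(\sqrt N)$, the same as with no seed.

Three limitations remain. Our bounds match in $N$ and in the seed length, but not in the polynomial factors in $H$, $A$ and $1/\epsilon$ that multiply $\sqrt N$. Our upper bounds are ex-ante guarantees, which is unavoidable without a seed. Finally, Theorem~\ref{thm:lower} is proved for seeds revealed after training, as in V-learning, and we have not treated seeds that are also used during training.

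\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Bai et~al.(2020)]{bai2020}
Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. In \emph{NeurIPS}, 2020.

\bibitem[Borowski et~al.(2015)]{borowski2015}
H.~P. Borowski, J.~R. Marden, and J.~S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015.

\bibitem[Bu\v{z}ek et~al.(1999)]{buzek1999}
V.~Bu\v{z}ek, R.~Derka, and S.~Massar. Optimal quantum clocks. \emph{Physical Review Letters}, 82, 1999.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Daskalakis et~al.(2023)]{daskalakis2023}
C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. In \emph{COLT}, 2023. arXiv:2204.03991.

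\bibitem[Fang et~al.(2020)]{fang2020}
H.~Fang, N.~Harvey, V.~Portella, and M.~Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. In \emph{ICML}, 2020.

\bibitem[Fiegel et~al.(2026)]{fiegel2026}
C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko, and V.~Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087, 2026.

\bibitem[Foster et~al.(2023)]{foster2023}
D.~J. Foster, N.~Golowich, and S.~M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In \emph{ICML}, 2023. arXiv:2303.12287.

\bibitem[Hart and Mas-Colell(2000)]{hart2000}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5), 2000.

\bibitem[Hart and Nisan(2018)]{hart2018}
S.~Hart and N.~Nisan. The query complexity of correlated equilibria. \emph{Games and Economic Behavior}, 108, 2018.

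\bibitem[Herbster and Warmuth(1998)]{herbster1998}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Jin et~al.(2021)]{jin2021}
C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

\bibitem[Lehrer(1991)]{lehrer1991}
E.~Lehrer. Internal correlation in repeated games. \emph{International Journal of Game Theory}, 19, 1991.

\bibitem[Leighton and Rao(1999)]{leighton1999}
T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6), 1999.

\bibitem[Mao and Ba\c{s}ar(2021)]{mao2021}
W.~Mao and T.~Ba\c{s}ar. Provably efficient reinforcement learning in decentralized general-sum Markov games. arXiv:2110.05682, 2021.

\bibitem[Mao et~al.(2022)]{mao2022}
W.~Mao, L.~F. Yang, K.~Zhang, and T.~Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. In \emph{ICML}, 2022. arXiv:2110.05707.

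\bibitem[Mermin and Wagner(1966)]{mermin1966}
N.~D. Mermin and H.~Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Physical Review Letters}, 17, 1966.

\bibitem[Neyman and Okada(2000)]{neyman2000}
A.~Neyman and D.~Okada. Repeated games with bounded entropy. \emph{Games and Economic Behavior}, 30, 2000.

\bibitem[Rubinstein(2016)]{rubinstein2016}
A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.

\bibitem[Song et~al.(2022)]{song2022}
Z.~Song, S.~Mei, and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? In \emph{ICLR}, 2022. arXiv:2110.04184.

\bibitem[von Neumann(1951)]{vonneumann1951}
J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.

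\bibitem[Yorulmaz et~al.(2026)]{yorulmaz2026}
A.~E. Yorulmaz, U.~Ayd{\i}n, and T.~Ba\c{s}ar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
\end{thebibliography}
\end{document}
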